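# Continuous extensions of monotone and pseudocontractive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a monotone or pseudocontractive mapping on a subset of a Hilbert space $H$ is the restriction of a continuous mapping of the same kind on $H$. We give a necessary and sufficient condition, valid whenever $H$ is separable or the subset is bounded. The mapping need not be bounded or uniformly continuous. As applications, in an arbitrary Hilbert space, we determine all closed convex sets from which every continuous monotone mapping extends, and all bounded closed convex sets from which every continuous pseudocontractive self-mapping extends. The closed unit ball of an infinite-dimensional Hilbert space belongs to the second class but not to the first.

## 1. Introduction

The operators in constrained nonlinear problems are often given only on the constraint set, while many convergence theorems require them on a linear space. For nonexpansive mappings, Kirszbraun's theorem [13] removes this difference. We study what remains of that fact for two larger classes.

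Let $H$ be a real Hilbert space and let $E\subset H$ be nonempty. A mapping $A:E\to H$ is *monotone* if
$$\langle x-y,Ax-Ay\rangle\ge0,\qquad\forall x,y\in E,$$
and $T:E\to H$ is *pseudocontractive* if $I-T$ is monotone. We call a monotone (respectively, pseudocontractive) mapping *extendable* if it is the restriction of a continuous monotone (respectively, pseudocontractive) mapping of $H$ into itself. Thus $T$ is extendable exactly when $I-T$ is.

Jung [12] approximated a common element of $Fix(T)$, $VI(C,A)$ and the zero set of a maximal monotone operator, for a continuous pseudocontractive $T:C\to C$ and a continuous monotone $A:C\to H$. His tools, due to Zegeye [17], concern closed convex sets $C$, but his theorem assumes that $C$ is a closed subspace. This suggests asking whether the mappings on a convex set are really more general than those on a linear space:

> Which monotone and pseudocontractive mappings are extendable, and for which sets $C$ are all the continuous ones extendable?

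Related extension problems have a long history. When set-valued extensions are allowed, see Minty [14] and Debrunner and Flor [9]. For constructions based on the Fitzpatrick function, see Reich and Simons [16] and Bauschke and Wang [6]. These results do not provide single-valuedness or continuity of the monotone extension.

The closest results we know concern functions. Azagra and Mudarra characterized the 1-jets with a convex $C^1$ extension from subsets of $\mathbb R^N$ [2, 3]. In Hilbert spaces they treated compact sets, and bounded sets under a uniform continuity requirement [4]. They also pointed out the difficulties of noncompact sets without that requirement. For geometric conditions governing the extension of quasiconvex functions, see De Bernardi and Veselý [8].

In this paper, we first characterize the extendable mappings when $H$ is separable or $E$ is bounded (Theorem 3.1). No compactness or uniformity is assumed. We then classify, in every Hilbert space, the closed convex sets on which all continuous monotone mappings are extendable (Theorem 4.1), and the bounded ones on which all continuous pseudocontractive self-mappings are extendable (Theorem 4.3).

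## 2. Preliminaries and lemmas

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. In this section $A:E\to H$ is monotone, with graph $G$.

Let $\mathcal P(E)$ be the set of finitely supported probability measures on $E$. For $\mu\in\mathcal P(E)$, put
$$\bar x(\mu)=\int x\,d\mu,\qquad \bar A(\mu)=\int Ax\,d\mu,\qquad \Delta(\mu)=\frac12\iint\langle x-y,Ax-Ay\rangle\,d\mu\,d\mu\ge0 .$$
Expanding the inner products gives the identity behind the transportation formula of [7]:
$$\int\langle x-y,Ax-u\rangle\,d\mu(x)=\Delta(\mu)+\langle\bar x(\mu)-y,\bar A(\mu)-u\rangle,\qquad\forall y,u\in H. \tag{2.1}$$

We consider two conditions, both invariant under translations of $G$.

**(E1)** For every $y\in H$ there is $u\in H$ with $\inf_{x\in E}\langle x-y,Ax-u\rangle>-\infty$.

**(E2)** If $\mu_n\in\mathcal P(E)$, $\Delta(\mu_n)\to0$ and $\{\bar x(\mu_n)\}$ converges strongly, then $\{\bar A(\mu_n)\}$ converges strongly.

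If $\bar x(\mu_n)\to x\in E$ in (E2), then interlacing $\{\mu_n\}$ with the Dirac measure $\delta_x$ shows that $\bar A(\mu_n)\to Ax$.

For $z=(a,b)$ and $w=(y,u)$ in $H\times H$, write $\pi(z)=\langle a,b\rangle$ and $[z,w]=\langle a,u\rangle+\langle y,b\rangle$. Then $\pi(z-w)=\pi(z)+\pi(w)-[z,w]$. The functions of Fitzpatrick [11] and Penot [15] are
$$\varphi(w)=\sup_{g\in G}\big([g,w]-\pi(g)\big),\qquad \psi(z)=\sup_{w\in H\times H}\big([z,w]-\varphi(w)\big).$$
Condition (E1) says that for each $y$ there is $u$ with $\varphi(y,u)<\infty$.

By monotonicity, $\varphi=\pi$ on $G$. By the Fenchel–Moreau theorem, $\psi$ is the lower semicontinuous convex hull of the function equal to $\pi$ on $G$ and to $+\infty$ elsewhere. Since $\pi$ is continuous, (2.1) gives
$$\psi(z)-\pi(z)=\lim_{\varepsilon\downarrow0}\ \inf\big\{\Delta(\mu):\|(\bar x(\mu),\bar A(\mu))-z\|<\varepsilon\big\}. \tag{2.2}$$
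Thus $\varphi\le\psi$ and $\pi\le\psi$ everywhere, and $\varphi=\psi=\pi$ on $G$. If $(0,0)\in G$, then $\varphi\ge0$.

For a convex function $f$ that is finite at $z$ and $z'$, put
$$m_f(z,z')=f(z)+f(z')-2f\big(\tfrac{z+z'}2\big)\ge0 .$$
By monotonicity of slopes, $m_f(z,z+t(z'-z))\le m_f(z,z')$ for $0\le t\le1$.

A point $x$ of a convex set $C$ is a *support point* if it maximizes $\langle e,\cdot\rangle$ on $C$ for some $e\ne0$. We allow this functional to be constant on $C$. The vector $e$ *strongly exposes* $C$ at $x$ if, in addition, every maximizing sequence converges strongly to $x$. By convexity, there is then for each $t>0$ a constant $\kappa>0$ such that
$$\langle e,x-y\rangle\ge\kappa\|x-y\|\quad\text{whenever } y\in C,\ \|x-y\|\ge t. \tag{2.3}$$

**Lemma 2.1.** *Suppose that $(0,0)\in G$ and (E1) holds. Then there are a sublinear function $p$ on $H\times H$ and $\rho>0$ such that $0\le p(z)\le\|z\|$ and*
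$$\rho\|b\|-\|a\|\le p(a,b)\le\psi(a,b)+1,\qquad\forall a,b\in H. \tag{2.4}$$

*Proof.* The set $D=\{w:\varphi(w)\le1,\ \|w\|\le1\}$ is convex and weakly compact, and it contains $0$. Its projection on the first factor is closed and convex. This projection is absorbing by (E1), because $\varphi(tw)\le t\varphi(w)$ for $0<t\le1$. By Baire's theorem it contains a closed ball of some radius $\rho$ about $0$. Take $p(z)=\sup_{w\in D}[z,w]$. ∎

**Lemma 2.2.** *Let $A$ be continuous at $x\in E$. Let $\mu_n\in\mathcal P(E)$ satisfy $\bar x(\mu_n)\to x$ and $\Delta(\mu_n)\to0$.*

(i) *If $x\in\operatorname{int}E$, then $\bar A(\mu_n)\to Ax$.*

(ii) *If $E$ is bounded and convex and $A(E)$ is bounded, then $\sup_{y\in E}\langle\bar A(\mu_n)-Ax,y-x\rangle\to0$.*

(iii) *If $E$ is convex, (E1) holds and some $e$ strongly exposes $E$ at $x$, then $\bar A(\mu_n)\to Ax$.*

*Proof.* We may assume $x=Ax=0$. Write $a_n=\bar x(\mu_n)$, $b_n=\bar A(\mu_n)$ and $\Delta_n=\Delta(\mu_n)$. Given $\varepsilon>0$, choose $t>0$ such that $\|Ay\|\le\varepsilon$ for $y\in E$ with $\|y\|\le t$. For these $y$, (2.1) with $u=Ay$ gives
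$$\langle y,b_n\rangle\le\Delta_n+\|a_n\|\|b_n\|+\varepsilon(t+\|a_n\|). \tag{2.5}$$

(i) Take $t$ so small that the closed ball of radius $t$ lies in $E$. The supremum of the left side of (2.5) is then $t\|b_n\|$, so $\limsup\|b_n\|\le\varepsilon$.

(ii) Let $R>0$ bound the norm on $E$, and take $t\le R$. Applying (2.5) to $ty/R$ gives $\limsup_n\sup_{y\in E}\langle y,b_n\rangle\le R\varepsilon$. The supremum is nonnegative because $0\in E$.

(iii) By (2.4), $\rho\|Ay\|\le\langle y,Ay\rangle+1+\|y\|$. By (2.3), there is $K>0$ with $1+\|y\|\le-K\langle e,y\rangle$ for $y\in E$, $\|y\|\ge t$. Both $\langle y,Ay\rangle$ and $-\langle e,y\rangle$ are nonnegative on $E$. Hence
$$\|Ay\|\le\varepsilon+\rho^{-1}\big(\langle y,Ay\rangle-K\langle e,y\rangle\big),\qquad\forall y\in E.$$
Integration gives $\|b_n\|\le\varepsilon+\rho^{-1}(\Delta_n+\|a_n\|\|b_n\|+K\|e\|\|a_n\|)$, so $\limsup\|b_n\|\le\varepsilon$. ∎

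For $f=\varphi$, the next construction gives the resolvent of the extension of Bauschke and Wang [6, Theorem 2.10]. The freedom to vary $f$ is what will produce continuity.

**Lemma 2.3.** *Let $f$ be convex and lower semicontinuous with $\varphi\le f\le\psi$. For $s\in H$, let $z_f(s)=(a,b)$ be the minimizer of $f+\frac12\|\cdot-(s,s)\|^2$, and put*
$$d=\tfrac12(s-a-b),\qquad J_fs=a+d .$$
*Then $J_f(x+Ax)=x$ for $x\in E$. Moreover, if $d'$ corresponds to $s'$, then*
$$\|J_fs-J_fs'\|^2+\|d-d'\|^2+m_f(z_f(s),z_f(s'))\le\langle J_fs-J_fs',s-s'\rangle. \tag{2.6}$$

*Proof.* The minimizer $z=z_f(s)$ is characterized by
$$(s-a,s-b)=(b+2d,a+2d)\in\partial f(z). \tag{2.7}$$
For $g=(x,Ax)$ we have $f(w)\ge\varphi(w)\ge f(g)+[g,w-g]$ for all $w$. Thus $(Ax,x)\in\partial f(g)$. Hence $z_f(x+Ax)=g$, which proves the first assertion.

Let $\delta$ denote the difference between unprimed and primed quantities. Adding the subgradient inequalities at $z$ and $z'$, both evaluated at the midpoint, we obtain
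$$m_f(z,z')\le\langle\delta a,\delta b\rangle+\langle\delta d,\delta a+\delta b\rangle=\langle\delta a+\delta d,\delta b+\delta d\rangle-\|\delta d\|^2 .$$
Since $b+d=s-J_fs$, this is (2.6). ∎

The last lemma adapts the averaging technique of renorming theory [1, 10] to the nonsymmetric function $p$.

**Lemma 2.4.** *Suppose that $(0,0)\in G$, (E1) holds, and $H$ is separable or $E$ is bounded. Then there is a Lipschitzian convex function $\chi\le\psi$ with the following property. If $z=(a,b)$, the sequence $z_n=(a_n,b_n)$ is bounded, $a_n\to a$ and $m_\chi(z,z_n)\to0$, then $b_n\to b$.*

*Proof.* Put $\theta(t)=\sqrt{1+t^2}$. If $\|x\|\le R$ on $E$, then $\|a\|\le R$ wherever $\psi(a,b)<\infty$. By (2.4),
$$\chi(a,b)=\rho\,\theta(\|b\|)-\rho-R-1$$
is at most $\psi$. It has the required property, because $b\mapsto\theta(\|b\|)$ is strongly convex on each ball.

If $H$ is separable, let $\{w_j\}_{j\ge1}$ be dense in $H\times H$, and put
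$$\chi(z)=\sum_{j\ge1}\frac{2^{-j}}{2+\|w_j\|}\,\theta\big(p(z-w_j)\big)-1 .$$
This function is convex and Lipschitzian. Since $\psi\ge0$ and $\theta(p(z-w_j))\le\psi(z)+2+\|w_j\|$, we have $\chi\le\psi$.

Let $m_\chi(z,z_n)\to0$. As $p$ is convex and $\theta$ increases on $[0,\infty)$, we get $m_\theta(p(z-w_j),p(z_n-w_j))\to0$ for every $j$. Strong convexity of $\theta$ on bounded intervals gives $p(z_n-w_j)\to p(z-w_j)$. Therefore
$$\limsup_n p(z_n-z)\le p(z-w_j)+p(w_j-z)\le2\|z-w_j\|.$$
By density $p(z_n-z)\to0$, and (2.4) gives $b_n\to b$. ∎

## 3. Continuous extensions

In this section we keep the following setting:

- $H$ is a real Hilbert space and $E$ is an arbitrary nonempty subset of $H$;
- $A:E\to H$ is monotone;
- $G$, $\varphi$, $\psi$, $z_f$ and $J_f$ are as in Section 2.

**Theorem 3.1.** *If $A$ is extendable, then (E1) and (E2) hold. Conversely, if $H$ is separable or $E$ is bounded, then (E1) and (E2) imply that $A$ is extendable.*

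*Proof.* Let $\tilde A$ be a continuous monotone extension. Then (E1) holds with $u=\tilde Ay$, and (E2) follows from Lemma 2.2(i) applied to $\tilde A$.

For the converse, assume $(0,0)\in G$, and take $\chi$ from Lemma 2.4. We construct the resolvent of the extension in four steps.

**Step 1.** *We construct a firmly nonexpansive $J:H\to H$ with $J(x+Ax)=x$ for $x\in E$.* For $k\ge1$ and $l\ge2$, put
$$\psi_k(z)=\sup_{\|w\|\le k}\big([z,w]-\varphi(w)\big),\qquad \chi_k=\big(1-\tfrac1k\big)\psi_k+\tfrac1k\chi,$$
$$f_{k,l}=\big(1-\tfrac1l\big)\varphi+\tfrac1l\max\{\varphi,\chi_k\}.$$
Each $\chi_k$ is convex and Lipschitzian, $\chi_k\le\psi$, and $\chi_k\to\psi$ pointwise. In particular, Lemma 2.3 applies to each $f_{k,l}$.

Let $f_1=\psi$, enumerate the $f_{k,l}$ as $f_2,f_3,\dots$, and define
$$J=\sum_{i\ge1}2^{-i}J_{f_i}.$$
The series converges, since each $J_{f_i}$ is nonexpansive and fixes $0$. By Lemma 2.3, $J(x+Ax)=x$ on $E$, and
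$$\|Js-Js'\|^2\le\sum_i2^{-i}\|J_{f_i}s-J_{f_i}s'\|^2\le\langle Js-Js',s-s'\rangle. \tag{3.1}$$

**Step 2.** *We show that $J$ is onto, and that for each $y\in H$ there are $r,K>0$ with*
$$r\|s\|\le K+\langle Js-y,s\rangle,\qquad\forall s\in H. \tag{3.2}$$

Let $z=z_\psi(s)=(a,b)$ and $x=J_\psi s=a+d$. From (2.7) and $\psi(0)=0$,
$$\psi(z)\le2\langle a,b\rangle+2\langle d,a+b\rangle=2\langle x,s-x\rangle-2\|d\|^2 .$$
Since $\langle J_{f_i}s,s\rangle\ge0$ for all $i$, it follows that
$$\psi(z)+2\|x\|^2+2\|d\|^2\le2\langle x,s\rangle\le4\langle Js,s\rangle .$$
Given $y$, choose $u$ with $\varphi(y,u)<\infty$. We have $[z,(y,u)]\le\psi(z)+\varphi(y,u)$, $s=b+x+d$ and $a=x-d$. Hence
$$\begin{aligned}\langle y,s\rangle&\le\psi(z)+\varphi(y,u)+(\|y\|+\|u\|)(\|x\|+\|d\|)\\&\le4\langle Js,s\rangle+\varphi(y,u)+\tfrac14(\|y\|+\|u\|)^2 .\end{aligned}$$
Replacing $y$ by $4y$, we see that $\Gamma(y)=\sup_s\langle y-Js,s\rangle$ is finite on $H$. Being convex and lower semicontinuous, $\Gamma$ is continuous. So $\Gamma\le K$ on a closed ball of some radius $r$ about $y$, which gives (3.2).

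Let $U$ be the closed ball of radius $R>K/r$ about $0$, and let $P_U$ be the metric projection. The mapping $s\mapsto P_U(s-Js+y)$ is nonexpansive, so it has a fixed point $s\in U$ by the Browder–Göhde–Kirk theorem. At this point $\langle Js-y,s\rangle\le0$. By (3.2), $\|s\|<R$, and hence $Js=y$.

**Step 3.** *We show that $Js_n\to Js$ implies $s_n\to s$.*

By (3.2) with $y=Js$, the sequence $\{s_n\}$ is bounded. By (3.1), $J_fs_n\to J_fs$ for every $f=f_i$. For such an $f$, write $z=z_f(s)=(a,b)$ and $z_n=z_f(s_n)=(a_n,b_n)$. The sequence $\{z_n\}$ is bounded, because proximal mappings are nonexpansive. From (2.6),
$$d_n\to d,\qquad a_n\to a,\qquad m_f(z,z_n)\to0. \tag{3.3}$$
As $s_n=a_n+b_n+2d_n$, it suffices to prove $b_n\to b$ for one choice of $f$. This choice depends on the point $z^*=z_\varphi(s)$.

*Case 1: $\varphi(z^*)=\psi(z^*)$.* Take $f=\psi$. Since $\varphi\le\psi$, we have $z=z^*$. Put $w=z+2(d,d)$. Applying (2.7) to $\varphi$ gives $\varphi(z)+\psi(w)=[z,w]$. Therefore
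$$(\psi-\pi)(z)+(\psi-\pi)(w)=-\pi(w-z)=-4\|d\|^2 .$$
Since $\psi\ge\pi$, we get $d=0$ and $\psi(z)=\pi(z)$.

The subgradient inequality at $z_n$ reads $\psi(z_n)\le\psi(z)+[z_n-z,\,z_n+2(d_n,d_n)]$. Together with (3.3), it gives
$$0\le(\psi-\pi)(z_n)\le\langle a_n-a,b_n-b\rangle+2\langle d_n,a_n+b_n-a-b\rangle\to0 .$$
By (2.2), there are $\mu_n,\nu_n\in\mathcal P(E)$ with $\Delta(\mu_n)\to0$, $\Delta(\nu_n)\to0$ and
$$(\bar x(\mu_n),\bar A(\mu_n))-z_n\to0,\qquad(\bar x(\nu_n),\bar A(\nu_n))\to z .$$
Condition (E2), applied to $\mu_1,\nu_1,\mu_2,\nu_2,\dots$, yields $b_n\to b$.

*Case 2: $\varphi(z^*)<\psi(z^*)$.* Fix $k$ with $\chi_k(z^*)>\varphi(z^*)$. Put $q=\frac12\|\cdot-(s,s)\|^2$ and $z^l=z_{f_{k,l}}(s)$. By strong convexity and minimality,
$$(\varphi+q)(z^*)+\tfrac12\|z^l-z^*\|^2\le(\varphi+q)(z^l)\le(f_{k,l}+q)(z^l)\le(f_{k,l}+q)(z^*).$$
The last term tends to $(\varphi+q)(z^*)$ as $l\to\infty$. Hence $z^l\to z^*$ and $\varphi(z^l)\to\varphi(z^*)$. Fix $l$ with $\chi_k(z^l)>\varphi(z^l)$, and take $f=f_{k,l}$, so that $z=z^l$.

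Comparing $z_n$ with $0$ in the minimization gives $\varphi(z_n)\le f(z_n)\le\|s_n\|^2$. Thus $\{\varphi(z_n)\}$ is bounded above. Since $\varphi$ is convex, $\chi_k$ is Lipschitzian and $\{z_n\}$ is bounded, there is $t\in(0,1)$, independent of $n$, such that $\varphi<\chi_k$ on the segment from $z$ to $z_n'=z+t(z_n-z)$. With $F=\max\{\varphi,\chi_k\}$, we obtain
$$\tfrac1k\,m_\chi(z,z_n')\le m_{\chi_k}(z,z_n')=m_F(z,z_n')\le m_F(z,z_n)\le l\,m_f(z,z_n)\to0 .$$
Lemma 2.4, applied to $\{z_n'\}$, gives $b_n\to b$.

**Step 4.** *We obtain the extension.* By Steps 2 and 3, $J$ is a bijection with continuous inverse. The continuous mapping $\tilde A=J^{-1}-I$ is monotone by (3.1), and it extends $A$ by Step 1. ∎

One consequence is that extendability can be checked at each point separately.

**Corollary 3.2.** *Let $H$ be separable or let $E$ be bounded. Suppose that every $y\in H$ has a neighborhood $U_y$ such that $A$ has a monotone extension $A^y:E\cup U_y\to H$ that is continuous at $y$. Then $A$ is extendable.*

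*Proof.* Condition (E1) holds with $u=A^yy$. If $\bar x(\mu_n)\to y$ and $\Delta(\mu_n)\to0$, then Lemma 2.2(i) for $A^y$ shows that $\{\bar A(\mu_n)\}$ converges. ∎

**Remark 3.3.**

1) The mapping $J$ is a countable version of the resolvent average of Bartz, Bauschke, Moffat and Wang [5]. They observed that one injective resolvent makes the average injective. In Step 3, the resolvent that is used depends on the point.

2) We do not know whether (E1) and (E2) suffice for unbounded subsets of nonseparable spaces. That case is not needed below.

## 4. Applications

Let $H$ now be any real Hilbert space, and let $C\subset H$ be nonempty, closed and convex. The part of $C$ *visible* from a point $y\notin C$ is
$$V(y)=\{x\in C:\text{ the segment from } y \text{ to } x \text{ meets } C \text{ only at } x\}.$$
Every $x\in C$ can be written as
$$x=y+t(c-y),\qquad c\in V(y),\ t\ge1. \tag{4.1}$$

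**Theorem 4.1.** *Every continuous monotone mapping $A:C\to H$ is extendable if and only if the following conditions hold:*

(G1) *every support point of $C$ is an extreme point;*

(G2) *$V(y)$ is relatively compact for every $y\notin C$.*

*The same is true for continuous pseudocontractive mappings $T:C\to H$. If $\dim H=\infty$, then (G2) holds exactly when $C=H$ or $C$ is compact.*

*Proof.* The statement for $T$ follows by taking $A=I-T$.

**Step 1.** *We prove the last assertion.* Let $\dim H=\infty$, assume (G2), and let $y\notin C$. By (4.1), the affine hull of $C$ lies in $y+\operatorname{span}(\overline{V(y)}-y)$. This set is $\sigma$-compact, so by Baire's theorem it omits a point $y'$. Then $V(y')=C$, so $C$ is compact. The converse is clear.

**Step 2.** *We show that (G1) is necessary.* If it fails, then after a translation there are $e,w\ne0$ with $\pm w\in C$ and $\langle e,\cdot\rangle\le0$ on $C$. In particular, $\langle e,w\rangle=0$. Put $Ax=\|x\|^2e-2\langle e,x\rangle x$. Then
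$$\langle x-y,Ax-Ay\rangle=-\langle e,x+y\rangle\|x-y\|^2\ge0,\qquad\forall x,y\in C .$$
For $\mu=\frac12(\delta_w+\delta_{-w})$ we have $\bar x(\mu)=0$, $\Delta(\mu)=0$ and $\bar A(\mu)=\|w\|^2e\ne A0$. So (E2) fails.

**Step 3.** *We show that (G2) is necessary.* Let $\{x_k\}\subset V(y)$ have no convergent subsequence. We may assume either that $\|x_k\|\to\infty$, or that $x_k\rightharpoonup x$ with $\|x_k-x\|\ge\varepsilon>0$. Put, respectively,
$$C_k=\{c\in C:\|c\|\le\tfrac12\|x_k\|\}\quad\text{or}\quad C_k=\{c\in C:\langle c-x,x_k-x\rangle\le\tfrac12\varepsilon^2\}.$$
In both cases, each point of $C$ has a relative neighborhood contained in $C_k$ for all large $k$. After discarding finitely many indices, $C_k\ne\emptyset$ and $x_k\notin C_k$.

The segment from $y$ to $x_k$ therefore misses the closed convex set $C_k$. By strict separation, there is an affine function $\ell_k=\langle e_k,\cdot\rangle-t_k$ that is nonpositive on $C_k$ and positive at $y$ and $x_k$. By convexity of $C$, we can choose $c_k\in C$ with $0<\ell_k(c_k)<\ell_k(y)$. Passing to a subsequence, we may assume $c_k\in C_j$ for $j>k$.

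For $\lambda_k>0$, the sum
$$Ac=\sum_k\lambda_k\max\{\ell_k(c),0\}\,e_k$$
is locally finite on $C$, so $A$ is continuous and monotone. The number $\langle Ac_k,y-c_k\rangle$ depends only on $\lambda_1,\dots,\lambda_k$, and the coefficient of $\lambda_k$ in it is positive. Choose the $\lambda_k$ inductively so that
$$\langle Ac_k,y-c_k\rangle\ge k(1+\|y-c_k\|).$$
Then $\langle c_k-y,Ac_k-u\rangle\to-\infty$ for every $u$, so (E1) fails.

**Step 4.** *We show sufficiency.* We may assume $C\ne H$. By Step 1, either $C$ is compact or $\dim H<\infty$, so Theorem 3.1 applies. Let $A:C\to H$ be continuous and monotone.

For $y\in C$, (E1) holds with $u=Ay$. For $y\notin C$, (G2) gives $K\ge0$ with $\langle c-y,Ac\rangle\ge-K$ on $V(y)$. Put $v=P_Cy-y$ and $u=-Kv/\|v\|^2$. As $\langle c-y,v\rangle\ge\|v\|^2$, we have $\langle c-y,Ac-u\rangle\ge0$ on $V(y)$. By (4.1) and monotonicity,
$$\langle x-y,Ax-u\rangle\ge t\langle c-y,Ac-u\rangle\ge0,\qquad\forall x\in C.$$
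This proves (E1).

Next, let $e\ne0$ support $C$ at $x$. By (G1), $x$ is the only maximizer, since the midpoint of two maximizers would be a nonextreme support point. Each set $\{c\in C:\|c-x\|=t\}$, $t>0$, is compact, so $\langle e,x-c\rangle$ has a positive lower bound on it. By convexity, (2.3) holds. Thus every support point is strongly exposed.

Now let $\bar x(\mu_n)\to x$ and $\Delta(\mu_n)\to0$. If $x$ is an interior point or a support point, then $\bar A(\mu_n)\to Ax$ by Lemma 2.2(i) or (iii). In finite dimensions there is no other case. In the remaining case $C$ is compact, so $\{\bar A(\mu_n)\}$ lies in the compact set $\overline{\operatorname{conv}}\,A(C)$. By Lemma 2.2(ii), each cluster point $b$ satisfies $\langle b-Ax,c-x\rangle\le0$ on $C$. Since $x$ is not a support point, $b=Ax$. This proves (E2). ∎

For self-mappings, the counterexamples must take their values in $C$, even if $C$ has no interior. The next lemma supplies such mappings.

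**Lemma 4.2.** *Let $C$ be bounded with $0\in C$, and let $c,c_j\in C$, where $j$ ranges over a finite or countable set. Let $Q_j$ be orthogonal projections with mutually orthogonal ranges. Choose $\eta>0$ with $\eta\|y\|^2\le\frac12$ on $C$, and put*
$$e_j=c-c_j,\qquad h_j(y)=\sup_{x\in C}\langle e_j,x-y\rangle,\qquad g_j(y)=\eta\|Q_jy\|^2 .$$
*Then there are a Lipschitzian pseudocontractive $T:C\to C$ and a constant $K$ such that $A=I-T$ satisfies*
$$\Big\|Ay-A0-\sum_jg_j(y)e_j\Big\|^2\le K\sum_jh_j(y)g_j(y),\qquad\forall y\in\tfrac12C. \tag{4.2}$$

*Proof.* The functions $h_j$ are nonnegative and uniformly bounded on $C$. For $y\in C$, define
$$Sy=\operatorname*{argmin}_{s\in\frac12C}\Big(\tfrac12\|s-y\|^2+\sum_jh_j(y)g_j(s)\Big),\qquad Ty=Sy+\tfrac12c-\sum_jg_j(Sy)e_j .$$
Since $\sum_jg_j(Sy)\le\frac12$, the point $Ty$ is a countable convex combination of $2Sy$, $c$ and the $c_j$. So $Ty\in C$.

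Let $s=Sy$ and $s'=Sy'$. Optimality and convexity give
$$\langle y-s,s-s'\rangle\ge\sum_jh_j(y)\big(g_j(s)-g_j(s')\big).$$
Adding the symmetric inequality, we get
$$-\sum_j\big(g_j(s)-g_j(s')\big)\langle e_j,y-y'\rangle\le\langle y-y',s-s'\rangle-\|s-s'\|^2. \tag{4.3}$$
Hence
$$\langle Ty-Ty',y-y'\rangle\le2\langle y-y',s-s'\rangle-\|s-s'\|^2\le\|y-y'\|^2,$$
so $T$ is pseudocontractive. By the Cauchy–Schwarz inequality,
$$\sum_j|g_j(s)-g_j(s')|\le\eta\|s+s'\|\|s-s'\|,\qquad\forall s,s'\in H. \tag{4.4}$$
Together, (4.3) and (4.4) show that $S$, and then $T$, is Lipschitzian.

Finally, $S0=0$, so $Ay-A0=y-Sy+\sum_jg_j(Sy)e_j$. For $y\in\frac12C$, comparison with $s=y$ gives $\frac12\|Sy-y\|^2\le\sum_jh_j(y)g_j(y)$. Now (4.2) follows from (4.4). ∎

**Theorem 4.3.** *Let $C$ be bounded. Every continuous pseudocontractive mapping $T:C\to C$ is extendable if and only if the following conditions hold:*

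(S1) *every nonzero $e\in C-C$ strongly exposes $C$;*

(S2) *if $c,c_k\in C$, $c_k\rightharpoonup c$ and $\sup_{y\in C}\langle c-c_k,y-c\rangle\to0$, then $c_k\to c$.*

*If either condition fails, some Lipschitzian pseudocontractive $T:C\to C$ is not extendable.*

*Proof.* **Step 1.** *We show sufficiency.* The mapping $A=I-T$ has a bounded graph, so (E1) holds. Let $\bar x(\mu_n)\to x$ and $\Delta(\mu_n)\to0$. Put $c=Tx$ and $c_n=\int T\,d\mu_n\in C$. Then
$$\bar A(\mu_n)-Ax=(\bar x(\mu_n)-x)+(c-c_n),$$
so Lemma 2.2(ii) gives $\sup_{y\in C}\langle c-c_n,y-x\rangle\to0$.

Suppose that $\{c_n\}$ has a weak cluster point $c'\ne c$. Then $c-c'$ supports $C$ at $x$. By (S1) and Lemma 2.2(iii), $c_n\to c$, a contradiction. Thus $c_n\rightharpoonup c$. In particular $\langle c-c_n,x-c\rangle\to0$, and (S2) gives $c_n\to c$. So (E2) holds, and Theorem 3.1 applies.

**Step 2.** *We describe how (E2) will fail.* Put $I_n=\{2^n,\dots,2^{n+1}-1\}$ for $n\ge1$. Suppose that $0\in C$, and that $y_k\in C$ and $v_n\in H$ satisfy
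$$2^{-n}\sum_{k\in I_n}y_k\to0,\qquad\max_{k\in I_n}\|Ay_k-A0-v_n\|\to0,\qquad v_n\not\to0. \tag{4.5}$$
Then $\mu_n=2^{-n}\sum_{k\in I_n}\delta_{y_k}$ satisfies $\bar x(\mu_n)\to0$, $\Delta(\mu_n)\to0$ and $\bar A(\mu_n)\not\to A0$. So $A$ is not extendable.

We also use the following consequence of the Gram–Schmidt process. If $y_k\rightharpoonup0$ and $\|y_k\|\to\gamma>0$, then, after passing to a subsequence, there is an orthonormal sequence $\{u_k\}$ with
$$\|y_k-\gamma u_k\|\to0. \tag{4.6}$$
This implies the first condition in (4.5).

**Step 3.** *We show that (S1) is necessary.* Suppose that $c,c_1\in C$ and $e=c-c_1\ne0$ does not strongly expose $C$. Maximizers of $\langle e,\cdot\rangle$ exist by weak compactness.

If there are two maximizers, translate $C$ so that they are $\pm2w$, and put $y_k=(-1)^kw$. If there is only one, translate it to $0$. Every maximizing sequence then converges weakly to $0$, and one of them does not converge strongly. Halving it and passing to a subsequence, we obtain $\{y_k\}$ satisfying (4.6).

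In both cases $y_k\in\frac12C$, $\|y_k\|\to\gamma>0$, and the first condition in (4.5) holds. Apply Lemma 4.2 with the single index $j=1$ and $Q_1=I$. Since $h_1(y_k)\to0$, (4.2) gives (4.5) with $v_n=\eta\gamma^2e$.

**Step 4.** *We show that (S2) is necessary.* Let $c$ and $\{c_k\}$ violate (S2). Translate so that $c=0$, and pass to a subsequence such that $y_k=c_k/2$ satisfies (4.6). Apply Lemma 4.2 with $e_j=-c_j$ and with $Q_j$ the projection onto $\operatorname{span}\{u_k:k\in I_j\}$.

If $k\in I_n$, then $k>n$. Hence, uniformly in $k\in I_n$ as $n\to\infty$,
$$h_n(y_k)=\sup_{x\in C}\langle-c_n,x\rangle+2\langle y_n,y_k\rangle\to0,\qquad g_n(y_k)\to\eta\gamma^2,\qquad\sum_{j\ne n}g_j(y_k)\to0 .$$
By (4.2), condition (4.5) holds with $v_n=-\eta\gamma^2c_n$. ∎

**Corollary 4.4.** *Let $C$ be bounded with nonempty interior. Every continuous pseudocontractive $T:C\to C$ is extendable if and only if $C$ is strictly convex and has the Kadec–Klee property, that is, every sequence in $C$ converging weakly to a boundary point converges strongly.*

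*Proof.* Let $C$ contain the closed ball of radius $r$ about $x_0$. The supremum in (S2) is at least $r\|c-c_k\|+\langle c-c_k,x_0-c\rangle$, so (S2) holds. Condition (S1) now says that every $e\ne0$ strongly exposes $C$.

As every boundary point is a support point, this implies both stated properties. Conversely, strict convexity makes the maximizer unique. Maximizing sequences then converge weakly to it, and hence strongly. ∎

**Remark 4.5.**

1) In the setting of [12], let $C$ be a closed subspace with $\{0\}\ne C\ne H$. Every continuous pseudocontractive $T:C\to C$ is extended by $TP_C$. By Theorem 4.1, some continuous monotone $A:C\to H$ is not extendable. By Corollary 4.4 and Theorem 4.1, the same contrast occurs on the closed unit ball when $\dim H=\infty$.

2) Balls and solid paraboloids in $\mathbb R^N$ satisfy (G1) and (G2), as does the ellipsoid $\{x:\sum k^2x_k^2\le1\}$ in $\ell^2$. The strictly convex set $\{(s,t):s>0,\ st\ge1\}$ fails (G2), since its whole boundary is visible from $0$.

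3) Condition (S2) does not follow from (S1). In $\ell^2$, let $F(x)=\|x\|^2+\sum k^2\min\{x_k,0\}^2$ and $C=\{F\le1\}$. For $e\ne0$, put $\sigma=\sup_C\langle e,\cdot\rangle>0$. Homogeneity and strong convexity of $F$ give
$$\big\langle e,\tfrac{x+y}2\big\rangle\le\sigma\big(1-\tfrac14\|x-y\|^2\big)^{1/2},\qquad\forall x,y\in C,$$
so (S1) holds. The unit vectors violate (S2) with $c=0$.

4) If $T:C\to H$ is extendable and has a fixed point $x^*$, then it has an extension with the same fixed points. Indeed, replace a continuous monotone extension $\tilde A$ of $I-T$ by $\tilde A+I-P_C$. A zero $x$ of the latter satisfies $0\ge\langle x-P_Cx,x-x^*\rangle\ge\|x-P_Cx\|^2$, so it lies in $C$. Thus [12, Theorem 3.2], applied on $H$ to the extension, covers the fixed point sets of these mappings.

5) Theorem 4.3 does not classify unbounded sets. For an individual self-mapping of such a set in a separable space, Theorem 3.1 decides extendability.

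## References

[1] E. Asplund, Averaged norms, Israel J. Math. 5 (1967), 227–233.

[2] D. Azagra, C. Mudarra, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, Proc. London Math. Soc. 114 (2017), 133–158.

[3] D. Azagra, C. Mudarra, Global geometry and $C^1$ convex extensions of 1-jets, Anal. PDE 12 (2019), 1065–1099.

[4] D. Azagra, C. Mudarra, Convex $C^1$ extensions of 1-jets from compact subsets of Hilbert spaces, arXiv:1911.04166.

[5] S. Bartz, H. H. Bauschke, S. M. Moffat, X. Wang, The resolvent average of monotone operators: dominant and recessive properties, arXiv:1505.02718.

[6] H. H. Bauschke, X. Wang, Firmly nonexpansive and Kirszbraun–Valentine extensions: a constructive approach via monotone operator theory, arXiv:0807.1257.

[7] R. S. Burachik, C. A. Sagastizábal, B. F. Svaiter, ε-Enlargements of maximal monotone operators: theory and applications, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, 25–43.

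[8] C. A. De Bernardi, L. Veselý, Extending quasiconvex functions from uniformly convex sets, arXiv:2603.05206.

[9] H. Debrunner, P. Flor, Ein Erweiterungssatz für monotone Mengen, Arch. Math. 15 (1964), 445–447.

[10] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, 1993.

[11] S. Fitzpatrick, Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59–65.

[12] J. S. Jung, J. Nonlinear Sci. Appl. 9 (2016), 4409–4426.

[13] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934), 77–108.

[14] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341–346.

[15] J.-P. Penot, The relevance of convex analysis for the study of monotonicity, Nonlinear Anal. 58 (2004), 855–871.

[16] S. Reich, S. Simons, Fenchel duality, Fitzpatrick functions and the Kirszbraun–Valentine extension theorem, Proc. Amer. Math. Soc. 133 (2005), 2657–2660.

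[17] H. Zegeye, An iterative approximation method for a common fixed point of two pseudocontractive mappings, ISRN Math. Anal. 2011, Article ID 621901.
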